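# Trading Size for Underestimation: Linear Models of the Edit-Distance Based SoftRegular Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of the edit-distance based SoftRegular constraint is the edit distance from the domains of $n$ variables to the $n$-letter words of a regular language. He et al. showed that the linear-size flow network proposed for this constraint may underestimate the cost, and that a network of quadratic size is exact. We ask what is possible in between. We allow any linear program with a fixed feasible region in which removing a domain value adds a term between 0 and 1 to the objective. For one automaton with 15 states, we prove unconditionally that every such program that never overestimates, and underestimates by at most $g$, has $\Omega(n^2/(g+1)^2)$ inequalities, for $g$ up to a small constant fraction of $n$. The quadratic network is thus optimal among these programs in the worst case, up to a constant factor. Conversely, for every fixed automaton we construct such a program with $O(n\log^2 n+n^2\log^3 n/(g+1)^2)$ inequalities. The bounds agree up to a factor $O(\log^3 n)$ when $g\le\sqrt n$. They concern the size of linear programs, not the running time of arbitrary propagators.

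## 1 Introduction

A soft constraint has a cost variable that measures how far an assignment is from satisfying it, and a solver prunes by bounding this variable from below. The bound often comes from a linear program, typically a flow network. One would like the program to be small and the bound to be close to the true cost.

The edit-distance based SoftRegular$(X,M,z)$ constraint (van Hoeve et al. 2004, 2006) concerns a sequence $X$ of $n$ decision variables and a deterministic finite automaton (DFA) $M$ with $|\delta|$ transitions. Its cost measure is the least edit distance between an assignment of $X$ and a word *of length $n$* accepted by $M$.

For example, let $M$ accept $(\mathrm{de})^*\cup \mathrm v^*$ and let $X$ spell deded. One deletion gives an accepted word. The cost is nevertheless 5, because vvvvv is the only accepted word with five letters.

He et al. (2013) observed that the network of van Hoeve et al., which has $O(n|\delta|)$ arcs, ignores the length requirement, and that this can mislead the search. They repaired it by counting letters, either in a dynamic program or in a network with $O(n^2|\delta|)$ arcs. They also suggested keeping the small network and adding one equation, through the MultiCostRegular constraint (Menana and Demassey 2009), whose propagator uses Lagrangian relaxation.

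We determine how far this repair can be improved by linear programming. A *linear model* is a linear program in which the domains affect only the objective, each removed value adding a term between 0 and 1. It has *error* at most $g$ if its value always lies between the cost minus $g$ and the cost. Linear models may use capacities, side constraints, cutting planes and auxiliary variables. We prove the following.

- For a fixed DFA with 15 states, error at most $g$ requires $\Omega(n^2/(g+1)^2)$ inequalities, for $g$ up to a small constant fraction of $n$. For a family of DFAs over growing alphabets, it requires $\Omega(n^2|\delta|/(g+1)^2)$ inequalities (Theorem 1). So the exact network is optimal in the worst case, in both $n$ and $|\delta|$.
- For every fixed DFA, $O(n\log^2n+n^2\log^3n/(g+1)^2)$ inequalities suffice (Theorem 2).

For the 15-state DFA, the best error at near-linear size is therefore $\sqrt n$ up to logarithmic factors. The small network with the added equation has error $\Omega(n)$ on that DFA.

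The hard Regular constraint has a linear-size formulation for each fixed DFA (Côté et al. 2007; see Kolman et al. 2020 for a generalisation). Strong lower bounds are known for uncapacitated flow formulations (Fiorini and Pashkovich 2015), for general formulations of hard problems and of matching (Fiorini et al. 2015; Rothvoß 2017), and for some low-dimensional polytopes (Kwan et al. 2022). We know of no earlier superlinear bound on formulations of SoftRegular.

Our lower bound uses the nonnegative rank method of Yannakakis (1991), in the approximate form of Braun et al. (2015). Matrices like ours appear in Hrubeš (2020). We test the matrix against signed weights, as in Chan et al. (2016) and Rothvoß (2017). The main ingredient is a random family of sum-free triples of sets that amplifies the dilation argument of Erdős (1965). Our upper bound uses the relaxed sorting networks of Goemans (2015) and an exchange argument in the spirit of Stromquist and Woodall (1985). Near-convex sequences have been exploited algorithmically by Bringmann and Cassis (2023).

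The remaining sections are as follows:

- Section 2 fixes notation.
- Section 3 defines linear models.
- Section 4 presents the hard automaton and an example of underestimation.
- Section 5 proves the lower bound.
- Section 6 constructs the small models.
- Section 7 concludes.

## 2 Background

### 2.1 Alignments and the Cost Measure

Let $M=\langle Q,\Sigma,\delta,q_0,F\rangle$ have a partial transition function and no unreachable states. Let $|\delta|$ count the defined transitions. Let $L$ be the language of $M$, and assume that $L_n=L\cap\Sigma^n$ is not empty. Domains are sequences $D=\langle D_1,\dots,D_n\rangle$ of non-empty subsets of $\Sigma$.

An *alignment* of an interval $I$ of positions with a word $w$ pairs some positions with letters of $w$, preserving order. Each unpaired position (a deletion) and each unpaired letter (an insertion) costs 1. Pairing position $i$ with $\sigma$ is a *match* of cost 0 if $\sigma\in D_i$, and costs 1 otherwise. Let $\mathrm{ed}_D(I,w)$ be the least cost of an alignment. We omit $I$ when it contains all positions. The cost measure is
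$$\mathrm{cost}(D)=\min_{w\in L_n}\mathrm{ed}_D(w).$$

The *offset* of an alignment is $|w|-|I|$. An alignment costs at least the absolute value of its offset, and at least its number of unmatched positions.

We write $[\,\cdot\,]$ for the indicator of a condition. Logarithms are binary.

### 2.2 Nonnegative Rank

The *nonnegative rank* $\mathrm{rank}_+S$ of a nonnegative matrix $S$ is the least number of nonnegative rank-one matrices with sum $S$.

Let a non-empty polyhedron $P$ be described by $s$ inequalities and any number of equations. By the affine Farkas lemma (Schrijver 1986), an affine function that is nonnegative on $P$ equals, on $P$, a nonnegative combination of the $s$ slacks and the constant 1. Hence a matrix that evaluates such functions at points of $P$ has nonnegative rank at most $s+1$.

## 3 A Linear Programming Representation of the SoftRegular Constraint

**Definition 1 (Linear Model)** A *linear model* for $M$ and $n$ consists of a non-empty polyhedron $P$, an affine function $z:P\to\mathbb R$, and affine functions $x_{i\sigma}:P\to[0,1]$ for $1\le i\le n$ and $\sigma\in\Sigma$. Its objective and value under $D$ are
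$$\mathrm{obj}_D(y)=z(y)+\sum_{i=1}^n\sum_{\sigma\notin D_i}x_{i\sigma}(y),\qquad \mathrm{val}(D)=\min_{y\in P}\mathrm{obj}_D(y).$$
Its *size* is the number of inequalities describing $P$; variables and equations are not counted. It has *error at most $g$* if $\mathrm{cost}(D)-g\le\mathrm{val}(D)\le\mathrm{cost}(D)$ for all $D$. It is *exact* if this holds with $g=0$.

The definition mirrors the networks of van Hoeve et al., where removing a value turns copy arcs of weight 0 into substitution arcs of weight 1. Here are four examples.

- The *short network* has nodes $(i,q)$ for $0\le i\le n$ and $q\in Q$. A transition from $p$ to $q$ on $\sigma$ gives pairing arcs $(i-1,p)\to(i,q)$ and insertion arcs $(i,p)\to(i,q)$. There are also deletion arcs $(i-1,q)\to(i,q)$. Here $P$ consists of the unit flows from $(0,q_0)$ to the accepting nodes of layer $n$. The function $z$ is the total flow on insertion and deletion arcs, and $x_{i\sigma}$ is the flow on the pairing arcs for $\sigma$ that enter layer $i$. The size is $O(n|\delta|)$.
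- The *balanced network* adds the equation that the insertion flow equals the deletion flow. Its value is the best bound obtainable by Lagrangian relaxation of that equation.
- The *long network* (He et al. 2013, Section 6.1) has nodes $(i,j,q)$, where $j$ counts the letters read by $M$. Flows end at $i=j=n$. It is exact and has size $O(n^2|\delta|)$.
- Consider the convex hull of the points (indicator vector of $w$, cost of $w$) over all assignments $w\in\Sigma^n$. Every extended formulation of this hull is an exact model. Indeed, its value is the minimum over $w$ of the cost of $w$ plus $|\{i:w_i\notin D_i\}|$, which equals $\mathrm{cost}(D)$ by the triangle inequality.

## 4 An Example of a Hard Automaton

### 4.1 The Automaton and the Domains

Let $U=u_0u_1u_2$ and $V=v_0v_1v_2$, and let $\alpha,\beta,\gamma$ be three further letters, called *markers*. Let $M_1$ accept
$$U^*\,\alpha^+\,V^*\,\gamma^+\,U^*\,\beta^+\,V^*.$$
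Three states for each starred factor and one for each marker suffice, so $M_1$ has 15 states.

Put $\varphi(i)=\lceil i/4\rceil$. Every domain $D_i$ will contain the two *background* letters $u_{i+\varphi(i)}$ and $v_{i-\varphi(i)}$, with indices modulo 3, and no other letter of $U$ or $V$. Following the background thus takes one insertion per four positions within $U^*$, and one deletion per four positions within $V^*$.

Fix an integer $W\ge21$. Put $H=\lfloor(n-W)/2\rfloor$ and $N=\lfloor(H-W)/(2W)\rfloor$, and assume $N\ge1$. We define the following *windows* of $W$ positions:

- the $\alpha$-window $a$ is $(2Wa,\ 2Wa+W]$, for $1\le a\le N$;
- the $\beta$-window $b$ is $(H+2Wb,\ H+2Wb+W]$, for $1\le b\le N$;
- the $\gamma$-window $c$ is $(2Wc,\ 2Wc+W]$, for $2\le c\le 2N$.

*Opening* a window adds its marker to the domains of its positions. For sets $A,B,C$ of integers, $D(A,B,C)$ denotes the background with the $\alpha$-, $\beta$- and $\gamma$-windows opened whose indices lie in $A$, $B$ and $C$ respectively.

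Suppose that three consecutively ordered, disjoint intervals $(s_k,e_k]$, for $k=1,2,3$, leave gaps of $\ell_0,\dots,\ell_3$ positions before, between and after them. Then
$$\ell_0-\ell_1+\ell_2-\ell_3=(s_1+e_1)-(s_2+e_2)+(s_3+e_3)-n. \tag{1}$$
If we substitute the end points of the $\alpha$-window $a$, the $\gamma$-window $c$ and the $\beta$-window $b$, then the right side becomes
$$4W(a+b-c)+(2H+W-n),\qquad\text{where } |2H+W-n|\le1. \tag{2}$$

### 4.2 Computing the Cost Measure

**Lemma 1** *Let $I$ be an interval of $\ell$ positions.*

1. *An alignment of $I$ with a word of $U^*$ that has offset $o$ costs at least $\ell/4+|o-\ell/4|/3-2$.*
2. *Some alignment of $I$ with a word of $U^*$ has cost at most $\ell/4+5$ and offset within 5 of $\ell/4$.*

*Both statements hold for $V^*$ if offsets are negated.*

**Proof:** For the first statement, remove the matches from the alignment. This leaves stretches without matches. Let a stretch have cost $\kappa$ and offset $o'$. If it lies between matched positions $i<i'$, put $d=\varphi(i')-\varphi(i)$. If it is the first or last stretch, let $d$ be a quarter of its number of positions. We claim that
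$$\kappa\ge d+|o'-d|/3.$$
Recall that $\kappa\ge|o'|$. There are three cases.

1. The stretch is the first or last one, or $d\ge2$. Then it has at least $2d$ positions, since an inner stretch has at least $4(d-1)$. So $\kappa\ge\frac13|o'|+\frac23\cdot2d=d+(|o'|+d)/3$.
2. The stretch is inner and $o'=d$. Then the claim is immediate.
3. The stretch is inner, $d\le1$, and $o'\ne d$. The two enclosing matches force $o'\equiv d\pmod 3$, so $|o'-d|\ge3\ge3d$. Hence $\kappa\ge|o'-d|-d\ge d+|o'-d|/3$.

The offsets $o'$ sum to $o$, and the numbers $d$ sum to within 1 of $\ell/4$. Summing the claim proves the first statement. For $V^*$ the congruence is $-o'\equiv d$, and the same argument applies.

For the second statement, read the background letters of $U$ along $I$, and insert the skipped letter wherever $\varphi$ increases. For $V$, delete the repeated letter there instead. The number of increases is within 1 of $\ell/4$. At most four more insertions complete the first and last periods. ∎

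**Lemma 2** *Let $D=D(A,B,C)$. Suppose that the $\alpha$-window $a$, the $\gamma$-window $c$ and the $\beta$-window $b$ are open and occur in this order. Then some word of $L$ has an alignment of cost at most $(n-3W)/4+20$ and offset within 20 of $W(a+b-c)$. If $a+b=c$, then the order condition holds automatically and $\mathrm{cost}(D)\le(n-3W)/4+40$.*

**Proof:** Match the markers throughout the three windows, and use the second part of Lemma 1 on the four gaps. The offset is an integer within 20 of $(\ell_0-\ell_1+\ell_2-\ell_3)/4$, so (1) and (2) give the first claim.

If $c=a+b$, then the order follows from $b\ge1$ and $2Wa+W\le H$. Adding or removing at most $20<W$ letters $\alpha$ then makes the length exactly $n$. ∎

**Lemma 3** *If $(A+B)\cap C=\emptyset$, then $\mathrm{cost}(D(A,B,C))\ge(n-2W)/4-8$.*

**Proof:** Take an alignment of cost $\kappa$ with a word of $L_n$. The seven factors of the word divide the positions into seven consecutive, possibly empty, intervals. Let the marker factors have intervals $(s_k,e_k]$, and let the other intervals have lengths $\ell_0,\dots,\ell_3$. We assign an *excess* to each factor.

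The excess of a starred factor is its cost minus $\ell_k/4$, plus 2. By Lemma 1, its offset differs from $(-1)^k\ell_k/4$ by at most three times its excess. In particular, the excess is nonnegative.

Consider a marker factor whose interval has $\ell$ positions, of which $r$ allow the marker. Its excess $E'$ is its cost minus $(\ell-W)/4$. The cost is at least $\ell-r$, so
$$E'\ge\tfrac34(\ell-r)+\tfrac14(W-r).$$
We distinguish cases by the number $j$ of open windows of this marker that the interval meets.

1. If $j=0$, then $r=0$ and $E'\ge W/4$.
2. If $j\ge2$, then $r\le jW$ and $\ell-r\ge(j-1)W$. So $E'\ge(j-1)W/2\ge W/4$.
3. If $j=1$, then $r\le W$. The end points of the interval differ from those of the window by $(\ell-r)+(W-r)\le4E'$ in total. The absolute offset of the factor is at most its cost, which is $E'+(\ell-W)/4\le2E'$.

All excesses are thus nonnegative. Their sum is $E=\kappa-(n-3W)/4+8$, so it suffices to show that $E\ge W/4$. This is clear unless all three markers are in case 3.

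In that event, let their windows be $a\in A$, $c\in C$ and $b\in B$. Write $E=E_*+E_+$, separating starred from marker factors. The seven offsets sum to zero, so
$$|\ell_0-\ell_1+\ell_2-\ell_3|\le12E_*+8E_+.$$
As $a+b\ne c$, equations (1) and (2) show that the left side is at least $4W-1-4E_+$. Hence $12E\ge4W-1\ge3W$. ∎

### 4.3 An Underestimated Cost

Let $n\ge420$ and $W=\lfloor n/20\rfloor$, so that $N\ge4$. Take $A=B=\{2\}$ and $C=\{3,5\}$. By Lemma 3, the cost is at least $(n-2W)/4-8$.

Lemma 2, with $c=3$ and with $c=5$, gives two paths in the short network. Each has weight at most $(n-3W)/4+20$, and their offsets have opposite signs. A convex combination of the two satisfies the balance equation. So the balanced network underestimates the cost by at least $W/4-28=n/80-O(1)$.

## 5 A Lower Bound for Linear Models

Let $T$ be a finite set of integer triples $t=(a,b,c)$ with $a+b=c$. Let $S_T$ be the matrix with a row for each $t\in T$, a column for each triple $(A,B,C)$ of sets of integers with $(A+B)\cap C=\emptyset$, and entries
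$$[a\notin A]+[b\notin B]+[c\notin C]-\tfrac18 .$$
Equal columns are identified, so the matrix is finite. Its entries lie between 0 and 3. We show that its nonnegative rank is $\Omega(|T|)$, and then extract a factorisation of it from any model with small error.

### 5.1 Description of a Random Column

Let $K=288$ and $p=3^{-K^2}$. For every $\kappa\in\{1,\dots,K\}^3$, draw $\theta_\kappa,\xi_\kappa,\eta_\kappa$ independently and uniformly from $\mathbb R/\mathbb Z$. For $1\le r\le K$, put
$$\begin{aligned}
A_r&=\{a\in\mathbb Z:\ \theta_\kappa a+\xi_\kappa\in[0,\tfrac13)\text{ for all }\kappa\text{ with }\kappa_1=r\},\\
B_r&=\{b\in\mathbb Z:\ \theta_\kappa b+\eta_\kappa\in[0,\tfrac13)\text{ for all }\kappa\text{ with }\kappa_2=r\},\\
C_r&=\{c\in\mathbb Z:\ \theta_\kappa c+\xi_\kappa+\eta_\kappa\in[\tfrac23,1)\text{ for all }\kappa\text{ with }\kappa_3=r\}.
\end{aligned}$$
Let $A$, $B$ and $C$ be the respective unions over $r$. We need three properties.

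- **(P1)** $(A+B)\cap C=\emptyset$. Indeed, let $a\in A_r$ and $b\in B_{r'}$. For any $r''$, the index $\kappa=(r,r',r'')$ gives $\theta_\kappa(a+b)+\xi_\kappa+\eta_\kappa\in[0,\frac23)$, so $a+b\notin C_{r''}$.
- **(P2)** The sets $A_1,\dots,A_K$ are independent, since they use disjoint sets of indices. Each contains a given integer with probability $p$. It contains two given distinct integers with probability $p^2$, because a non-zero integer multiple of $\theta_\kappa$ is uniform. The same holds for the $B_r$ and for the $C_r$.
- **(P3)** If $a+b=c$, then the vectors $([a\in A_r])_r$, $([b\in B_r])_r$ and $([c\in C_r])_r$ are pairwise independent. Indeed, they are functions of the arrays $(\theta_\kappa a+\xi_\kappa)_\kappa$, $(\theta_\kappa b+\eta_\kappa)_\kappa$ and their sum, and the first two arrays are independent and uniform.

Put $\mu_A(a)=\frac1{Kp}\sum_r[a\in A_r]$, and define $\mu_B$ and $\mu_C$ likewise. These weights are nonnegative, have mean 1, and vanish outside their sets. Finally, put
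$$\psi(a,b,c)=\mu_A(a)+\mu_B(b)+\mu_C(c)-2+6/K .$$

### 5.2 Nonnegative Rank of the Matrix

The next lemma says that the sum of $\psi$ over any fixed set of rows has a negative part of bounded expectation, however large the set is.

**Lemma 4** *For every $R\subseteq T$, we have $\mathbb E\,\max\{0,-\sum_{t\in R}\psi(t)\}\le\Gamma$, where $\Gamma=12K^6/p^2$.*

**Proof:** Let $\rho=|R|\ge1$. Call a value *heavy* in a coordinate if more than $\sqrt\rho$ triples of $R$ have it there. Each coordinate has fewer than $\sqrt\rho$ heavy values.

Every triple now discards one coordinate and keeps the other two. It discards the first if that is heavy, otherwise the second if that is heavy, and otherwise the third. We claim that each value is kept in each coordinate by at most $2\sqrt\rho$ triples. Note that any two coordinates determine a triple.

- A kept first coordinate is not heavy.
- A heavy second coordinate is kept only together with a heavy first coordinate, so by at most $\sqrt\rho$ triples.
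- A third coordinate is kept only when the first or second is heavy, so by at most $2\sqrt\rho$ triples.

This proves the claim.

Let $d_a$ be the number of triples that keep $a$ as first coordinate, and let $\Delta=\sum_ad_a\le\rho$. By (P2), the variables
$$Y_r=\frac1p\sum_ad_a[a\in A_r]\qquad(1\le r\le K)$$
are independent, with mean $\Delta$ and variance at most $\sum_a d_a^2/p\le2\rho^{3/2}/p$.

Call $r$ *bad* if $Y_r<\Delta-\rho/K$. By Chebyshev's inequality, this has probability at most $2K^2/(p\sqrt\rho)$. By independence, the probability that two or more indices are bad is at most $2K^6/(p^2\rho)$. If at most one index is bad, then since every $Y_r\ge0$,
$$\sum_ad_a\mu_A(a)=\frac1K\sum_rY_r\ge\Big(1-\frac1K\Big)\Big(\Delta-\frac\rho K\Big)\ge\Delta-\frac{2\rho}K .$$

The same argument applies to the other two coordinates. The three totals $\Delta$ sum to $2\rho$, and discarded coordinates contribute nonnegative weights. Hence $\sum_{t\in R}\psi(t)\ge0$, except with probability at most $6K^6/(p^2\rho)$. The sum is always at least $-2\rho$, and the lemma follows. ∎

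**Lemma 5** $\mathrm{rank}_+S_T\ge|T|/(48\Gamma)$.

**Proof:** Let $\omega$ be the random column $(A,B,C)$, which is a column by (P1). Fix $t=(a,b,c)$. Since $\mu_A(a)=0$ when $a\notin A$, property (P3) gives
$$\mathbb E\big[\psi(t)\,[a\notin A]\big]=(1+1-2+6/K)\Pr[a\notin A]\le6/K .$$
The same holds for $b$ and $c$. Also $\mathbb E\,\psi(t)\ge1$. Therefore
$$\mathbb E\sum_{t\in T}\psi(t)S_T(t,\omega)\le\Big(\frac{18}K-\frac18\Big)|T|=-\frac{|T|}{16}. \tag{3}$$

Now let $f(t)f'(\omega)$ be a non-zero term of a nonnegative factorisation of $S_T$, scaled so that $\max f=1$. Then $0\le f'\le3$. Put $R_\lambda=\{t:f(t)>\lambda\}$. By Lemma 4,
$$\mathbb E\sum_t\psi(t)f(t)f'(\omega)=\int_0^1\mathbb E\Big[f'(\omega)\sum_{t\in R_\lambda}\psi(t)\Big]d\lambda\ge-3\Gamma .$$
So (3) requires at least $|T|/(48\Gamma)$ terms. ∎

### 5.3 Size of a Model

For $m\ge2$, let $M_m$ accept the union of $m$ copies of the language of $M_1$ over disjoint alphabets. It consists of $m$ copies of $M_1$ and a new start state, and has $\Theta(m)$ transitions.

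**Theorem 1** *There is an absolute constant $c_0>0$ such that, for all $m\ge1$, $g\ge0$ and $n\ge(g+1)/c_0$, every linear model for $M_m$ and $n$ with error at most $g$ has size at least $c_0\,mn^2/(g+1)^2$.*

**Proof:** Let the model have size $s$, and put $W=8\lceil g+48\rceil$. Then $N\ge n/(4W)-2$, so a small $c_0$ makes $N$ exceed any given constant.

Give every copy its own background letters and its own windows. In copy $k$, where $0\le k<m$, add $kN$ to the indices of the $\alpha$- and $\beta$-windows and $2kN$ to those of the $\gamma$-windows. Distinct windows for the same kind of marker then have distinct indices. Let
$$T=\{(a+kN,\ b+kN,\ a+b+2kN):1\le a,b\le N,\ 0\le k<m\}.$$
Thus $|T|=mN^2$, and there are at most $4mN$ windows.

Regard a row $t$ of $S_T$ as a set of three windows, and a column $\omega$ as the set of windows with indices in $A$, $B$ and $C$ respectively. Then $S_T(t,\omega)=|t\setminus\omega|-1/8$. Write $\mathrm{obj}_t$ and $\mathrm{obj}_\omega$ for the objectives when exactly those windows are open.

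The cost for $M_m$ is the least of the costs for the copies. Put $z_0=(n-3W)/4+40$. By Lemma 2, each row $t$ has a point $y_t\in P$ with $\mathrm{obj}_t(y_t)\le z_0$. By Lemma 3 applied to every copy, all columns $\omega$ and all $y\in P$ satisfy
$$\mathrm{obj}_\omega(y)\ge(n-2W)/4-8-g\ge z_0+W/8 .$$

For a window $J$ with marker $\sigma$, let $x_J=\sum_{i\in J}x_{i\sigma}$, which takes values in $[0,W]$. Closed windows are charged in the objective, so
$$\mathrm{obj}_\omega-\mathrm{obj}_t=\sum_{J\in t\setminus\omega}x_J-\sum_{J\in\omega\setminus t}x_J .$$
Consequently,
$$\begin{aligned}
W\cdot S_T(t,\omega)={}&\big(\mathrm{obj}_\omega(y_t)-z_0-W/8\big)+\big(z_0-\mathrm{obj}_t(y_t)\big)\\
&+\sum_J[J\in t]\big(W-x_J(y_t)\big)\,[J\notin\omega]+\sum_J[J\notin t]\,x_J(y_t)\,[J\in\omega].
\end{aligned}$$
The first term has nonnegative rank at most $s+1$ by Section 2.2. The second term and each summand of the two sums is nonnegative and has rank at most one. Lemma 5 now gives
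$$s+2+8mN\ge mN^2/(48\Gamma).$$
For large $N$, this yields $s=\Omega(mN^2)=\Omega(mn^2/(g+1)^2)$. ∎

With $g=0$, the bound matches the size of the long network. With $g=1$, it shows that rounding the value up to an integer does not help asymptotically.

## 6 A Small Model with a Small Error

In this section $M$ is any fixed DFA, and all constants may depend on it. The idea is that, within a strongly connected component, the cost is nearly a convex function of the length of the word. Convex functions can be combined by a program of near-linear size. A run changes component only a bounded number of times, and we handle these changes on a coarse grid.

### 6.1 Description of the Model

#### 6.1.1 Relaxing the Length

Let $\lambda=|Q|!$. Let $M'$ be the product of $M$ with a counter modulo $\lambda$, accepting the words of $L$ whose length is congruent to $n$. Let $Q'$ be its state set, and put $J=2|Q'|$.

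Let $e=(e_{i\sigma})$ be a real vector. Domains $D$ correspond to $e_{i\sigma}=[\sigma\notin D_i]$.

A *step* at position $i$ is a path of $M'$ with $j\le J$ letters, one of which is marked if $j>0$. Its length is $j$. Its cost is 1 if $j=0$, and $j-1+e_{i\sigma}$ if the marked letter is $\sigma$. A *walk* over an interval has one step per position, each starting where the previous one ends. Lengths and costs add up. Under domains $D$, a walk over $I$ spells a word $w$, and costs at least $\mathrm{ed}_D(I,w)$.

Build a binary tree of intervals by repeatedly halving $\{1,\dots,n\}$ as evenly as possible. Let $I$ be a tree interval, and let states $p,q$ be joined by a walk over $I$. For an integer $j$ between the least and the greatest length of such a walk, define

> $f_{Ipq}(j)$ = the least mean cost of a probability distribution on these walks with mean length $j$.

This is the lower convex envelope of cost as a function of length. The range of $j$ lies in $[0,J|I|]$ and does not depend on $e$.

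#### 6.1.2 The Coarse Network

Fix a depth $k\le\log n$. Call the tree intervals of depth $k$ *blocks*, and let $h=\lceil n/2^k\rceil$ be their greatest length.

The *coarse network* has a sink and nodes $(i,q,t)$, where $i$ is a block boundary, $q\in Q'$, and $t$ is an integer with $0\le t\le Jn/h$. The source has $i=t=0$ and the start state of $M'$. For a sufficiently large constant $C_1$, there are three kinds of arcs.

1. Let $I=(i,i']$ have depth at most $k$, and let $p,q$ lie in the same strongly connected component of $M'$. There is an arc $(i,p,t)\to(i',q,t+d)$ of weight $C_1h+\min\{f_{Ipq}(j):\lfloor j/h\rfloor=d\}$ whenever this set is non-empty.
2. If $p,q$ are joined by a walk over a block $(i,i']$, there is an arc $(i,p,t)\to(i',q,t)$ of weight $C_1h$.
3. For accepting $q$, there is an arc from $(n,q,t)$ to the sink, of weight $|th-n|$.

The network is acyclic. Let $\Phi(e)$ be the least weight of a path from the source to the sink. Up to an additive shift, $\Phi$ will be the value of our model.

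### 6.2 Correctness of the Model

**Lemma 6** *Let $D$ be any domains.*

1. *Every word $w$ accepted by $M'$ satisfies $\mathrm{ed}_D(w)+\big||w|-n\big|\ge\mathrm{cost}(D)-O(1)$.*
2. *Some walk over all positions, from the start state to an accepting state of $M'$, satisfies $\text{cost}+|\text{length}-n|\le\mathrm{cost}(D)$.*

**Proof:** For the first statement, it suffices to turn $w$ into a word of $L_n$ by $\big||w|-n\big|+O(1)$ edits. If $\min(|w|,n)<\lambda|Q|^2$, any word of $L_n$ will do.

Otherwise, cut $w$ into $\lambda|Q|$ pieces of at least $|Q|$ letters. In each piece, the run of $M$ has a cycle of length between 1 and $|Q|$. Some $\lambda$ of these cycles have the same length $c$, which divides $\lambda$. By repeating or removing $\lambda/c$ of them, we can lengthen or shorten $w$ by $\lambda$ letters, using $\lambda$ edits and staying in $L$. Iterate until the length is $n$.

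For the second statement, start from an optimal alignment with a word of $L_n$. Whenever consecutive inserted letters form a cycle of $M'$, remove them. This does not increase the alignment cost plus $\big||w|-n\big|$. Eventually, every maximal run of insertions has fewer than $|Q'|$ letters. Give each position its paired letter, if any, and the insertions just before it. Give the last position also the insertions after it. These pieces form steps whose total cost is at most that of the alignment. ∎

**Lemma 7** *Let $e$ correspond to domains $D$, and let $p,q$ lie in the same strongly connected component. Whenever $f_{Ipq}(j)$ is defined, some word $w$ leads from $p$ to $q$ with $\big||w|-j\big|=O(1)$ and $\mathrm{ed}_D(I,w)\le f_{Ipq}(j)+O(1)$.*

**Proof:** A value of a lower convex envelope in one variable is attained by one walk or by a mixture of two. The first case is immediate. In the second, the two walks have lengths $j_1$ and $j_1+\Lambda$ and costs $\kappa_1$ and $\kappa_1+\Delta$, where $j=j_1+r$, $0<r<\Lambda$, and
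$$f_{Ipq}(j)=\kappa_1+r\Delta/\Lambda .$$

Put $\ell=|I|$. Let $u(t)$ and $v(t)$ be the differences in length and in cost, second walk minus first, over the first $t$ steps. Extend them to all integers by $u(t+\ell)=u(t)+\Lambda$ and $v(t+\ell)=v(t)+\Delta$.

For an integer $a$, let $\tau(a)$ be the least $t$ with $u(t)\ge a$. Then $\tau$ is non-decreasing, $\tau(a+\Lambda)=\tau(a)+\ell$, and $a\le u(\tau(a))<a+J$. Telescoping gives
$$\sum_{a=0}^{\Lambda-1}\big(v(\tau(a+r))-v(\tau(a))\big)=r\Delta .$$
Choose $a$ whose term is at most $r\Delta/\Lambda$.

The indices in $(\tau(a),\tau(a+r)]$, taken modulo $\ell$, form a cyclic interval of at most $\ell$ steps. Use the second walk on those steps and the first walk elsewhere. The resulting sequence of steps starts in $p$ and ends in $q$. It has cost at most $f_{Ipq}(j)$ and length within $J$ of $j$.

The sequence switches between the walks at most twice. Both walks stay in the component of $p$ and $q$, so each switch can be bridged by inserting fewer than $|Q'|$ letters. ∎

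**Lemma 8** *For $n\ge2$ and $e$ corresponding to $D$,*
$$\mathrm{cost}(D)-O(1)\le\Phi(e)\le\mathrm{cost}(D)+O(h\log n).$$

**Proof:** Consider an arc over an interval $I$ that changes the state from $p$ to $q$ and increases $t$ by $d$. If $C_1$ is large enough, some word $w$ from $p$ to $q$ has $\mathrm{ed}_D(I,w)+\big||w|-dh\big|$ at most the weight of the arc. For the first kind of arc, this follows from Lemma 7. For the second kind, any walk over the block has cost and length at most $Jh$.

Concatenating these words along a shortest path gives a word $w$ accepted by $M'$ with $\mathrm{ed}_D(w)+\big||w|-n\big|\le\Phi(e)$. The first part of Lemma 6 gives the left inequality.

For the right inequality, take the walk from the second part of Lemma 6. It changes component in fewer than $|Q'|$ blocks, and we use arcs of the second kind for these. The other blocks form at most $|Q'|$ maximal runs. On each run the walk stays in one component, and each run is a disjoint union of $O(\log n)$ tree intervals of depth at most $k$.

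For such an interval, where the walk has length $j$, use the arc of the first kind with $d=\lfloor j/h\rfloor$. Its weight exceeds the cost of that part of the walk by at most $C_1h$.

Lengths are only rounded down, so all required nodes exist. The path has $O(\log n)$ arcs, and each loses $O(h)$ in length. Its weight, including the last arc, is therefore at most $\mathrm{cost}(D)+O(h\log n)$. ∎

### 6.3 Size of the Model

**Lemma 9** *There is a linear model of size $O(n\log^2n+(n/h)^2\log n)$ whose value under any domains is $\Phi(e)$, where $e$ corresponds to the domains.*

**Proof:** We first write $\Phi(e)$, for every real $e$, as the maximum of a linear program. Introduce a variable $G_{Ipq}(j)$ for each defined $f_{Ipq}(j)$, with these constraints:

1. Each sequence $G_{Ipq}$ is convex.
2. For a leaf $I$, the variable $G_{Ipq}(j)$ is at most the cost of each step of length $j$ from $p$ to $q$.
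3. If $I$ has children $I'$ and $I''$, then $G_{Ipq}(j'+j'')\le G_{I'pr}(j')+G_{I''rq}(j'')$ whenever the right side is defined.

By induction, constraints 2 and 3 bound $G_{Ipq}(j)$ by the cost of every walk of length $j$. Convexity then gives $G\le f$. Conversely, $G=f$ is feasible. For constraint 3, this follows by concatenating independent random walks.

Written out directly, constraint 3 has quadratic size, so we compress it. Let $G'$ and $G''$ be convex sequences whose ranges start at $j'_0$ and $j''_0$. The minimum of $G'(j')+G''(j'')$ subject to $j'+j''=j'_0+j''_0+t$ equals $G'(j'_0)+G''(j''_0)$ plus the sum of the $t$ smallest consecutive differences of the two sequences.

The two lists of differences are sorted, so the network of Batcher (1968) merges them with $O(|I|\log|I|)$ comparators. Following Goemans (2015), replace a comparator with inputs $a,b$ and outputs $a',b'$ by the constraints
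$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b .$$
Also require the final outputs to be non-decreasing.

The pair $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. The sum of the $t$ smallest entries of a vector is concave and symmetric, so it cannot increase across a relaxed comparator. Hence the sum of the first $t$ outputs is at most the sum of the $t$ smallest inputs. True comparators attain equality for all $t$ at once. We can therefore express constraint 3 by one inequality per $t$, using prefix sums of the outputs. Over the whole tree, this takes $O(n\log^2n)$ inequalities.

Next, replace each minimum in an arc weight by a variable that is at most every corresponding $G_{Ipq}(j)$. This takes $O(n\log n)$ inequalities. Give each node of the coarse network a potential, equal to 0 at the source. Require the potential to increase along an arc by at most the weight of the arc, and maximise the potential of the sink. The optimum is $\Phi(e)$.

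At each depth, there are $O(n/h)$ pairs $(I,d)$, and there are $O(n/h)$ values of $t$. So the network has $O((n/h)^2\log n)$ arcs.

The vector $e$ occurs only on right-hand sides. By duality,
$$\Phi(e)=\min_{y\in P}\Big(z(y)+\sum_{i,\sigma}e_{i\sigma}x_{i\sigma}(y)\Big)$$
for affine functions $z,x_{i\sigma}$ and a polyhedron $P$ that do not depend on $e$. The polyhedron has one inequality for each inequality above.

It remains to check that $0\le x_{i\sigma}\le1$ on $P$. Let $e$ have the real number $\zeta$ in coordinate $(i,\sigma)$ and zeros elsewhere. Compared with $e=0$, the cost of any walk changes by 0 or $\zeta$, and position $i$ belongs to only one arc of any path. Thus every $y\in P$ satisfies
$$z(y)+\zeta\,x_{i\sigma}(y)\ge\Phi(e)\ge\Phi(0)+\min(\zeta,0).$$
Letting $\zeta$ tend to $+\infty$ and to $-\infty$ gives the two bounds. ∎

**Theorem 2** *For every fixed DFA, every $n\ge2$ with $L_n\neq\emptyset$, and every $g\ge0$, there is a linear model with error at most $g$ and size*
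$$O\big(n\log^2n+n^2\log^3n/(g+1)^2\big).$$

**Proof:** Take the model of Lemma 9 and subtract from $z$ the $O(h\log n)$ term of Lemma 8. The result has error at most $C_2h\log n$ for a constant $C_2$.

If $g\ge2C_2\log n$, choose the least depth $k$ with $h\le g/(C_2\log n)$. It exists because depth $\lfloor\log n\rfloor$ has $h\le2$. Then either $h=n$ or $h\ge g/(2C_2\log n)$, and Lemma 9 gives the size.

If $g<2C_2\log n$, use the long network, whose size $O(n^2)$ is within the bound. ∎

### 6.4 Revisiting the Example of Section 4

For $M_1$, Theorems 1 and 2 together describe the trade-off up to logarithmic factors. If $s$ is at least a sufficiently large multiple of $n\log^2n$, then the least error of a linear model of size at most $s$ lies between
$$\Omega(n/\sqrt s)-1\qquad\text{and}\qquad O(n\log^{3/2}n/\sqrt s).$$
In particular, a model of size $O(n\log^2n)$ has error $O(\sqrt{n\log n})$, whereas the balanced network has error at least $n/80-O(1)$. No set of $O(n)$ additional inequalities, even with auxiliary variables, brings the error of the balanced network down to $o(\sqrt n)$ without overestimating.

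## 7 Conclusion

The quadratic network for the edit-distance based SoftRegular constraint has optimal worst-case size among exact linear models. For fixed automata and errors $g\le\sqrt n$, the worst-case size is $n^2/(g+1)^2$ up to a factor $O(\log^3 n)$.

The results are asymptotic: the constant in Theorem 1 is tiny, and those in Theorem 2 grow quickly with the automaton. The lower bound does not restrict arbitrary propagation algorithms. Nor does it cover programs outside Definition 1, such as those whose constraints change with the domains.

Our hard instances have cost $\Theta(n)$. It remains open how small a model can be if it need only be exact for costs up to a given bound, the regime in which the improved propagator of He et al. is fastest. It would also be good to close the logarithmic gap.

## References

- Batcher KE (1968) Sorting networks and their applications. AFIPS Spring Joint Computer Conference
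- Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). Math Oper Res 40
- Bringmann K, Cassis A (2023) Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593
- Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. J ACM 63
- Côté MC, Gendron B, Rousseau LM (2007) Modeling the regular constraint with integer programming. CPAIOR
- Erdős P (1965) Extremal problems in number theory. Proc Sympos Pure Math 8
- Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. J ACM 62
- Fiorini S, Pashkovich K (2015) Uncapacitated flow-based extended formulations. Math Program 153
- Goemans MX (2015) Smallest compact formulation for the permutahedron. Math Program 153
- He J, et al. (2013) Underestimating the cost of a soft constraint is dangerous: revisiting the edit-distance based soft regular constraint. J Heuristics 19
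- van Hoeve WJ, Pesant G, Rousseau LM (2004) On global warming (softening global constraints). arXiv:cs/0408023
- van Hoeve WJ, Pesant G, Rousseau LM (2006) On global warming: flow-based soft global constraints. J Heuristics 12
- Hrubeš P (2020) On ε-sensitive monotone computations. Comput Complexity 29
- Kolman P, Koutecký M, Tiwary HR (2020) Extension complexity, MSO logic, and treewidth. Discrete Math Theor Comput Sci 22(4)
- Kwan M, Sauermann L, Zhao Y (2022) Extension complexity of low-dimensional polytopes. Trans Amer Math Soc 375
- Menana J, Demassey S (2009) Sequencing and counting with the multicost-regular constraint. CPAIOR
- Rothvoß T (2017) The matching polytope has exponential extension complexity. J ACM 64
- Schrijver A (1986) Theory of Linear and Integer Programming. Wiley
- Stromquist W, Woodall DR (1985) Sets on which several measures agree. J Math Anal Appl 108
- Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43
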